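# How Much Overlap Is Needed to Improve on a Hierarchy? Tight Bounds for 2-3 Hierarchies, Pyramids and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a 2-3 hierarchy, each cluster may properly intersect one other cluster. We study what is gained when it may properly intersect q others. The data are n points of a metric space, and a system of clusters must contain, for every k, a cover by at most k clusters whose largest diameter is close to optimal. For hierarchies, the best worst-case ratio is known to be 3+2√2. We prove three results on this ratio. First, it tends to 3+2√2 if and only if q = o(n), and the same constant holds for pyramids. Secondly, it equals 1+Θ(n/q) for n ≤ q ≤ n²/25. Finally, we find its exact limit for unions of any fixed number of hierarchies, 2-3 hierarchies or pyramids. The lower bounds are independent of running time. The upper bounds are existence results, for systems that need not be closed under intersection.

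## 1 Motivations

Chelcea, Bertrand and Trousse (2005) gave an O(n² log n) algorithm for Agglomerative 2-3 Hierarchical Clustering (2-3 AHC). They left for future work the comparison of its quality with that of the classical method. We ask how good any such algorithm can be, whatever link it uses and however long it runs. We also ask how far the rule of one proper intersection per cluster must be relaxed before the guarantee improves.

We consider metric data and the criterion underlying the complete link: the largest diameter of a cluster, compared with the optimum for every number of clusters. For this criterion, Arutyunova and Röglin (2025) proved that the best ratio that hierarchies can guarantee is 3+2√2 ≈ 5.83. Since this loss comes from nesting, one might expect overlapping clusters to reduce it. We show that the limiting worst-case ratio decreases only when a cluster may properly intersect a *linear* number of others, and that any positive linear rate is enough. By contrast, two ordinary hierarchies used together achieve about 3.33.

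Section 2 gives the definitions and the earlier results, and treats the case of 2-3 hierarchies. Section 3 proves the main lower bound. Section 4 shows that it is tight and analyses larger overlaps. Section 5 concludes.

## 2 Cluster systems and their quality

Throughout, E is a set of n ≥ 2 objects and δ is a metric on E.

### 2.1 Overlap and width

A *cluster system* is a collection 𝒞 of nonempty subsets of E, called *clusters*, that contains E and its singletons. Two sets *properly intersect* if they meet and neither contains the other. We say that 𝒞 has *overlap* at most q if each cluster properly intersects at most q others. Hierarchies are the systems of overlap 0. The 2-3 hierarchies of Bertrand (2002) are the systems of overlap at most 1 that are closed under nonempty intersections. We do not require this closure in general.

The clusters of a *pyramid* (Diday (1986)) are intervals of a linear order on E, and its overlap can be large. To cover this case too, we use a weaker restriction. The system 𝒞 has *width* at most q if, for every cluster X and every collection 𝒴 of clusters that properly intersect X, the set X ∩ ⋃𝒴 is covered by at most q members of 𝒴.

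Overlap at most q implies width at most q. A pyramid has width at most 2: each member of 𝒴 meets X in an initial or a final segment of X, and the longest segment of each kind suffices.

### 2.2 The price of a bounded overlap

Let D_k(𝒞) be the least t such that E is covered by at most k clusters of 𝒞 of diameter at most t. Let OPT_k be the same quantity when all subsets of E are allowed. The *ratio* of 𝒞 is

$$\max_{1\le k<n} D_k(\mathcal C)/\mathrm{OPT}_k .$$

The *price* P(n,q) is the supremum, over all n-point metric spaces, of the least ratio of a system of overlap at most q. It is nonincreasing in q.

In a hierarchy, the maximal clusters of diameter at most t form partitions that are nested as t grows. Our ratio is then the usual approximation factor of hierarchical clustering. Charikar et al. (2004) and Dasgupta and Long (2005) obtained the factor 8 in polynomial time. The closest earlier result is the theorem of Arutyunova and Röglin (2025), which reads sup_n P(n,0) = 3+2√2. Their lower bound concerns nested partitions only. Our proofs do not use their theorem, but we borrow ideas from their constructions, as indicated below.

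One proper intersection per cluster can be removed without loss on every data set.

**Proposition 2.1** *For every system 𝒞 of overlap at most 1, there is a hierarchy ℋ with D_k(ℋ) ≤ D_k(𝒞) for all k.*

**Proof:** Let X and Y properly intersect, with diam X ≤ diam Y. Any other cluster properly intersects neither of them. It therefore contains X∪Y, or is disjoint from it, or lies in one of X∖Y, X∩Y and Y∖X. Replacing Y by Y∖X thus removes a proper intersection and creates none.

Consider a cover that uses Y, and let Z be a member of it that contains a point of X∖Y. If Z ⊇ X∪Y, drop Y from the cover. Otherwise Z ⊆ X, and we replace Z and Y by X and Y∖X. Neither the number of clusters nor the largest diameter increases. We repeat until no proper intersection remains. □

This argument stops at overlap 1. On the points 1,…,6 of the real line, the clusters {1,2}, {3,4}, {5,6}, {1,2,3} and {4,5,6} give a system of overlap 2 and ratio 1. No hierarchy has ratio 1 there, because the optimal covers for k = 2 and k = 3 are unique.

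The next fact lets us enlarge any example.

**Fact 2.2** *A metric space F with 2 ≤ |F| ≤ n extends to an n-point space E such that taking the nonempty traces on F of a cluster system on E increases neither its ratio, nor its overlap, nor its width.*

**Proof:** Let e be the least positive distance in F. Add copies of one point z, at distance e from z and from each other, and at distance δ(z,y) from every other y ∈ F. For k < |F| we have OPT_k ≥ e in F. The copies can therefore join the cluster of z, and OPT_k is unchanged. Covers of E restrict to covers of F. Finally, if two traces properly intersect, so do the original sets. □

## 3 A lower bound for systems of small width

For an integer m ≥ 1, put

$$\rho_m=\min_{b>1}\; b^{1/m}\,\frac{b+1}{b-1}.$$

The minimum is attained at b = m+√(m²+1). Thus ρ₁ = 3+2√2, ρ₂ = ((1+√5)/2)^{5/2} ≈ 3.33 and ρ₃ ≈ 2.54.

**Theorem 3.1** *Let m ≥ 1 and 1 < ρ < ρ_m. There are γ > 0 and n₀ such that, for every n ≥ n₀, there is an n-point metric space on which every union of m cluster systems, each of width at most γn^{1/m}, has ratio greater than ρ.*

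Like Arutyunova and Röglin (2025), we start from a path metric defined by partitions with rapidly growing blocks. Here the partitions form no short cycles. It is then enough that most fine clusters lie inside the clusters of *one* coarse cover, and they may overlap each other freely. We force this inclusion by taking many copies of the space.

### 3.1 Two preliminary facts

Let V₁,…,V_L be subgroups of a group. A *letter of level i* is an element of V_i∖{1}. A word is *reduced* if consecutive letters have different levels. The following fact is standard. Its proof uses a finite quotient of a matrix group, in the manner of Margulis (1982).

**Fact 3.2** *Let g ≥ 1 be an integer and let s₁,…,s_L ≥ 2 be powers of two. There is a finite group G, generated by subgroups V_i of orders s_i, in which no nonempty reduced word of at most 3g letters has product 1.*

**Proof:** In a large finite field 𝔽 of characteristic 2, choose distinct elements α_i and additive subgroups W_i of orders s_i. Let Q_i be the 2×2 matrix (1,α_i)ᵀ(α_i,1). Since (α_i,1)(1,α_j)ᵀ = α_i+α_j, a product of these matrices vanishes exactly when two consecutive indices are equal.

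Over the ring 𝔽[z]/(z^{3g+1}), the set V_i = {I+zwQ_i : w ∈ W_i} is therefore a group of order s_i. In the product of a reduced word of h letters, with 1 ≤ h ≤ 3g, the coefficient of z^h is nonzero. □

Give each letter of level i a weight d_i ≥ 1, and let δ_G(x,y) be the least weight of a word with product x⁻¹y. This is a metric on G. A word of least weight is reduced and has at most δ_G(x,y) letters. By Fact 3.2, two distinct reduced words with at most 3g letters in total have distinct products. Hence:

(∗) If δ_G(x,y) ≤ g, and x⁻¹y is the product of a reduced word of at most 2g letters, then δ_G(x,y) is the weight of that word.

The second fact is of the type used for scheduling contract algorithms on m processors (López-Ortiz et al. (2014)).

**Fact 3.3** *Let 1 < σ < ρ_m. There is a number B = B(σ,m) with the following property. If 1 = y₀ ≤ y₁ ≤ … ≤ y_R and c₁,…,c_R ∈ {1,…,m} satisfy*

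$$y_r+2\sum_{1\le u<r,\;c_u=c_r}y_u\;\le\;\sigma\,y_{r-1}\qquad(1\le r\le R),\tag{1}$$

*then y_R ≤ B.*

**Proof:** Let S_r be the sum in (1), without the factor 2. At most m indices have S_r = 0, and for these σ ≥ y_r/y_{r−1}. For the others, put b_r = (S_r+y_r)/S_r. Then

$$\sigma\;\ge\;\frac{y_r}{y_{r-1}}\cdot\frac{b_r+1}{b_r-1}\;\ge\;\frac{y_r}{y_{r-1}}\;\rho_m\,b_r^{-1/m}.$$

Among the indices with a given value of c_r, the product of the b_r telescopes to the sum of the corresponding y_r divided by the first of them. By (1), this is at most σy_R. Multiplying all R inequalities gives

$$\sigma^R\ge y_R\,\rho_m^{R-m}/(\sigma y_R),$$

that is, (ρ_m/σ)^R ≤ σρ_m^m. So R is bounded in terms of σ and m, and so is y_R ≤ σ^R. □

### 3.2 The metric space

Choose η > 0 with σ = (1+η)ρ < ρ_m. Put d_i = (1+η)^i, and choose L ≥ 1 with d_L > B(σ,m). Then fix

$$\Lambda>\rho d_L,\qquad g=\lceil\rho\Lambda^m\rceil,\qquad J=mL+1,\qquad \theta=\frac{1}{2\,m^{J}(L+1)^{gm}}.$$

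We now choose groups G₁,…,G_m in turn. Write A_β = |G₁|⋯|G_β|, with A₀ = 1. Given A_{β−1}, put s_{β,0} = 1 and choose powers of two

$$s_{\beta,i}>A_{\beta-1}\,(s_{\beta,i-1})^{g}/\theta\qquad(1\le i\le L).\tag{2}$$

Let G_β be the group given by Fact 3.2 for these orders. Denote its subgroups by V_{β,i}, and its metric for the weights d_i by δ_β. Put A = A_m. All these objects depend only on m and ρ.

For an integer N ≥ 2, let E be the set of tuples x = (x₁,u₁,…,x_m,u_m) with x_β ∈ G_β and u_β ∈ {1,…,N}. Thus |E| = AN^m. We give E the metric

$$\delta(x,x')=\max_{\beta}\ \max\bigl\{\Lambda^{\beta-1}\delta_\beta(x_\beta,x'_\beta),\ \Lambda^{\beta}\,\mathbf 1[u_\beta\ne u'_\beta]\bigr\}.$$

For m = 1, this space consists of N copies of one group.

We single out J partitions of E, called *tests*.

- For 1 ≤ β ≤ m and 1 ≤ i ≤ L, the test (β,i) has *rank* β. In each of its blocks, u₁,…,u_{β−1} are free, x_β ranges over a left coset of V_{β,i}, and the other coordinates are fixed. Its blocks have N^{β−1}s_{β,i} points and diameter at most Λ^{β−1}d_i.
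- The last test has rank m+1. In each of its blocks, all the u_β are free and all the x_β are fixed. Its blocks have N^m points and diameter at most Λ^m.

A test of rank β has at most AN^{m−β+1} blocks.

### 3.3 Proof of Theorem 3.1

Suppose that 𝒞 = 𝒞₁∪…∪𝒞_m has ratio at most ρ on E, that each 𝒞_c has width at most q, and that

$$N\ge 2J^2A\,(q+1).\tag{3}$$

We shall derive a contradiction. This proves the theorem: take N = ⌊(n/A)^{1/m}⌋ and γ = 1/(4J²A^{1+1/m}). Then (3) holds for q = γn^{1/m} and n large, and Fact 2.2 extends the space to exactly n points.

Give each cluster X one *colour* c such that X ∈ 𝒞_c. For each test τ there is a cover 𝒦_τ ⊆ 𝒞 with no more members than τ has blocks, and with diameters at most ρ times the bound given for τ. Order this cover, and let K_τ(x) be its first member that contains x. These covers have two properties.

**(a)** A member of a cover of rank β ≤ m has diameter less than Λ^β, so u_β and all later coordinates are constant on it. It therefore has at most A_{β−1}N^{β−1} points with a given x_β, and at most AN^{β−1} points in all.

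**(b)** If x and x′ lie in one member of any of the covers, then δ_β(x_β,x′_β) ≤ ρΛ^m ≤ g for every β.

**Step 1: nesting holds at half of the points.** Call x *bad* if there are tests τ and τ′, of ranks β < β′, such that K_τ(x) and K_{τ′}(x) have the same colour and K_τ(x) ⊄ K_{τ′}(x).

Fix τ, τ′ and X ∈ 𝒦_{τ′}. Let 𝒴 consist of the members of 𝒦_τ that have the colour of X, meet X and are not contained in X. Either one of them contains X, or they all properly intersect X. In both cases, X ∩ ⋃𝒴 is covered by at most q+1 of them. By (a), it has at most (q+1)AN^{β−1} points.

There are at most AN^{m−β′+1} choices of X, and at most J² pairs of tests. By (3), the number of bad points is at most

$$J^2(q+1)A^2N^{m-1}\le |E|/2 .$$

**Step 2: many points have the same description.** There is a set T₀ of at least |E|/(2m^J) points, none of them bad, on which the colour of K_τ(x) depends only on τ. We call it the colour of τ.

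There is a rank β ≤ m such that every colour of a test of rank β is also the colour of a test of higher rank. Otherwise each of the m+1 ranks would have a colour absent from all higher ranks, which would require m+1 colours. Fix this β. For each colour c occurring at rank β, fix a test τ_c of colour c and of higher rank.

Choose a base point in every cluster. For x ∈ T₀, let o_c(x) be the G_β-coordinate of the base point of K_{τ_c}(x). By (b), we can choose a reduced word with h ≤ g letters such that

$$x_\beta=o_c(x)\,a_h\cdots a_2a_1 .\tag{4}$$

The *c-pattern* of x is the sequence (ℓ₁,…,ℓ_h) of the levels of a₁,…,a_h. There are at most (L+1)^g possible patterns for each colour. Hence there is a set T ⊆ T₀, with |T| ≥ θ|E|, on which every c-pattern is constant.

**Step 3: each test constrains a pattern.** Let 1 ≤ i ≤ L. Let c be the colour of the test τ = (β,i), and let (ℓ₁,…,ℓ_h) be the c-pattern of T. We claim that some position t has ℓ_t ≥ i, and that the first such position satisfies

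$$d_{\ell_t}+2\sum_{u<t}d_{\ell_u}\le\rho\,d_i .\tag{5}$$

By averaging, there is Y ∈ 𝒦_τ such that U = {x ∈ T : K_τ(x) = Y} has at least θN^{β−1}s_{β,i} points. By (a) and (2), the coordinate x_β takes more than (s_{β,i−1})^g values on U.

Let x, x′ ∈ U. Neither is bad, so both K_{τ_c}(x) and K_{τ_c}(x′) contain Y, and hence contain both points. Each is the first member of 𝒦_{τ_c} containing its point, so they are equal. Thus o_c is constant on U.

Let t be the first position with ℓ_t ≥ i, or t = h+1 if there is none. The letters a₁,…,a_{t−1} in (4) can be chosen in at most (s_{β,i−1})^g ways. So the words of two points x, x′ ∈ U differ at a position at least t, and in particular t ≤ h. Let v ≥ t be the largest position at which they differ. Then

$$x_\beta^{-1}x'_\beta=a_1^{-1}\cdots a_{v-1}^{-1}\,(a_v^{-1}a'_v)\,a'_{v-1}\cdots a'_1 .$$

The bracket is one letter of level ℓ_v, so this is a reduced word of fewer than 2g letters. By (b) and (∗),

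$$\delta_\beta(x_\beta,x'_\beta)=d_{\ell_v}+2\sum_{u<v}d_{\ell_u}\;\ge\; d_{\ell_t}+2\sum_{u<t}d_{\ell_u}.$$

Since diam Y ≤ ρΛ^{β−1}d_i, inequality (5) follows.

**Step 4: the constraints are incompatible.** Put j₀ = 0. As long as j_{r−1} < L, apply Step 3 with i = j_{r−1}+1. Let c_r be the colour and t_r the position obtained, and let j_r > j_{r−1} be the level at that position. The process ends with j_R = L.

Suppose that u < r and c_u = c_r. In the pattern of this colour, all levels up to position t_u are at most j_u ≤ j_{r−1}, so t_u < t_r. The numbers d_{j_u} with u < r and c_u = c_r therefore occur at distinct positions of the sum in (5) for the index r.

Hence the numbers y_r = d_{j_r} satisfy (1), because ρd_{j_{r−1}+1} = σy_{r−1}. Fact 3.3 gives d_L = y_R ≤ B(σ,m), contrary to the choice of L. □

## 4 Tightness and larger overlaps

For t > 0, let Π(t) be a partition of E into the least possible number ν(t) of sets of diameter at most t. Thus ν(t) ≤ k whenever t ≥ OPT_k. The constructions below use these partitions, and we do not claim that they run in polynomial time.

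### 4.1 Unions of hierarchies

For m = 1, the next construction is essentially that of Arutyunova and Röglin (2025), who refined the method of Lin et al. (2010). We run it on m interleaved sequences of scales.

**Proposition 4.1** *Every finite metric space has m hierarchies whose union has ratio at most ρ_m.*

**Proof:** Let b = m+√(m²+1). Split the scales b^{j/m}, j ∈ ℤ, according to the residue of j modulo m. For each residue we build one hierarchy, in which each current cluster has a distinguished point, its *anchor*.

Start with the singletons, at a scale below all positive distances. At scale t, merge the clusters whose anchors lie in one block of Π(t), and keep one of their anchors. Before this stage, each point is within t/b+t/b²+… = t/(b−1) of its anchor. So the stage yields at most ν(t) clusters, of diameter at most t(b+1)/(b−1). For k < n, use the scale t with OPT_k ≤ t < b^{1/m}OPT_k. □

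**Corollary 4.2** *For fixed m, the best ratio that a union of m hierarchies can guarantee on n-point metric spaces tends to ρ_m as n → ∞. The same limit holds for unions of m 2-3 hierarchies and for unions of m pyramids.*

**Proof:** The three classes contain the hierarchies and have width at most 2. Apply Proposition 4.1 and Theorem 3.1. □

### 4.2 Any linear overlap gives a gain

We now show that, for m = 1, the constant γ of Theorem 3.1 must tend to 0 as ρ tends to ρ₁. The idea is that a point takes part in few merges of small sets, while large sets are few enough to be allowed to overlap.

Fix an integer p ≥ 1, and put b = 1+√2 and ε = b^{−p}/2. We maintain a partition of E into *atoms*, each with an anchor. An atom is *heavy* if it has at least 2^p points, and *light* otherwise. The anchor of a heavy atom is also called heavy. When atoms are merged into another atom, the latter keeps its anchor.

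**Construction with delayed merges:**

1. **Initialization**: The atoms are the singletons. Let t be a power of b below all positive distances.
2. **Record**: Group the atoms according to the block of Π(t) that contains their anchor. Add the union of each group to 𝒞.
3. **Light merge**: In each group, choose a largest atom, and merge into it all the other light atoms of the group.
4. **Heavy merge**: Choose a maximal set of heavy anchors at pairwise distances greater than εt. Merge each remaining heavy atom into a chosen one whose anchor is within εt of its own.
5. **Next stage**: Replace t by bt and return to step 2.

For large t the only atom is E and nothing changes any more. So 𝒞 is a cluster system.

**Proposition 4.3** *The system 𝒞 has ratio at most 3+2√2−(1+√2)^{−p}. At most 2(p+4)2^{−p}n of its clusters properly intersect another cluster, so its overlap is at most this number.*

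**Proof:** We first bound the ratio. The anchor of the atom containing a given point moves by at most εt in step 4, and by at most t in step 3. A move in step 3 occurs only when the atom is light, and it at least doubles the size of the atom. So there are at most p such moves. At the start of the stage of scale t, each point is therefore within

$$t\,(b^{-1}+\dots+b^{-p})+\frac{\varepsilon t}{b-1}=\frac{(1-\varepsilon)\,t}{\sqrt2}\tag{6}$$

of its anchor. This stage records a cover by at most ν(t) clusters, of diameter at most (b−√2ε)t. Taking OPT_k ≤ t < b·OPT_k shows that the ratio is at most b²−√2bε ≤ b²−b^{−p}.

We now count the clusters involved in proper intersections. Call an anchor *crowded* at the stage of scale t if, at the start of that stage, it is heavy and within bt of another heavy anchor.

Suppose that X and Y properly intersect. Clusters recorded at one stage are disjoint, so we may assume that X is recorded at a scale t and Y at a scale t′ ≤ t/b. After step 3 of its stage, Y is not a single atom, since X is a union of later atoms. Hence the group of Y contained at least two heavy atoms, whose anchors were crowded at that stage. Moreover, all points of Y lie in heavy atoms from then on.

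At the start of the stage of X, a point of Y∩X and a point of Y∖X thus lie in two different heavy atoms, the first of which is in the group of X. By (6), their anchors are within diam Y+√2t ≤ bt′+√2t ≤ bt of each other. So the group of X also contains a crowded anchor. A stage and an anchor determine one recorded cluster, so it suffices to count the pairs formed by a stage and an anchor crowded at that stage.

When an atom first becomes heavy, it consists of at least 2^p points that were never before in a heavy atom. So at most n/2^p heavy anchors ever appear. Each stays heavy until it disappears in a step 4.

Fix a stage of scale t, and consider the window formed by this stage and the next p+3. The crowded anchors that survive the window are at pairwise distances greater than εb^{p+3}t > 2bt. Each of them has a heavy neighbour within bt, which must therefore disappear in the window. No two survivors share such a neighbour. So the number of anchors crowded at this stage is at most twice the number of heavy anchors that disappear in the window.

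Each disappearance belongs to at most p+4 windows. This gives the bound 2(p+4)n/2^p. □

### 4.3 Beyond linear overlap

**Proposition 4.4** *For all q > 0 we have P(n,q) ≤ 1+24n/q. For n ≤ q ≤ n²/25 we have P(n,q) ≥ 1+n/(9q).*

**Proof:** *Upper bound.* Let h ≥ 1 be an integer, and let 𝒞 be the union of the partitions Π(t) for t = 5^{j/h}, j ∈ ℤ. Its ratio is at most 5^{1/h} ≤ 1+4/h. We count its clusters.

Call two blocks of Π(t) adjacent if they contain points at distance at most t. An isolated block is a cluster of the single link hierarchy, which has fewer than 2n clusters.

Let e(t) be the number of other blocks. A graph without isolated vertices has a spanning forest of stars, each with at least two vertices. The union of the blocks of such a star has diameter at most 5t. Hence e(t) ≤ 2(ν(t)−ν(5t)). The sum over all scales telescopes to at most 2hn, so |𝒞| ≤ 2(h+1)n.

If q ≥ 4n, take h = ⌊q/(2n)⌋−1, which is at least q/(6n). If q < 4n, the bound follows from Proposition 4.1 with m = 1.

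*Lower bound.* Put M = ⌈4q/n⌉, r = ⌈n/4⌉ and w = r+M. Since n ≥ 25 and M ≤ 5q/n ≤ n/5, we have M < r and 2w ≤ n. By Fact 2.2, an example on 2w points is enough.

Take two *sides* {v₁,…,v_w} and {v′₁,…,v′_w}. For 1 ≤ t ≤ M, let F_t be the matching formed by the r+t pairs {v_i,v′_j} with i+j = r+t+1. Put λ = 2^{1/(M+1)}. Give distance λ^{t−1} to the pairs of F_t, distance λ^M to the pairs within a side, and distance 2 to all other pairs. These values lie in [1,2], so they define a metric. Let 𝒞 have ratio less than λ.

For k = 2w−(r+t), the matching F_t shows that OPT_k ≤ λ^{t−1}. So 𝒞 contains a cover by at most k clusters, each of which is a singleton or an edge of the bipartite graph F₁∪…∪F_t. Such a cover contains r+t disjoint edges. These edges use only indices up to r+t, and hence use all of them. The average of i+j over them is therefore r+t+1, which is also its largest possible value. So these edges are exactly those of F_t, and F_t ⊆ 𝒞.

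Next, OPT₂ ≤ λ^M, so two clusters of diameter less than 2 cover the space. Such a cluster has at most 2M < w points if it meets both sides. The other cluster would then have more than w points and would also meet both sides, which is impossible. So each side is a cluster.

A side properly intersects all the pairs of F₁,…,F_M, and there are more than Mr ≥ q of them. Hence every system of overlap at most q has ratio at least λ. Since M+1 ≤ 6q/n, we have λ ≥ 1+(ln 2)n/(6q) ≥ 1+n/(9q). □

Together, these results locate the transition.

**Theorem 4.5** *Let (q_n) be a sequence of nonnegative numbers. Then P(n,q_n) → 3+2√2 if and only if q_n/n → 0, and P(n,q_n) → 1 if and only if q_n/n → ∞.*

**Proof:** If q_n/n → 0, apply Theorem 3.1 and Proposition 4.1 with m = 1. Otherwise q_n ≥ γn infinitely often, for some γ > 0. Choose p with 2(p+4)2^{−p} ≤ γ. For these n, Proposition 4.3 keeps the price below 3+2√2 by a fixed amount.

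If q_n/n → ∞, apply the upper bound of Proposition 4.4. Otherwise q_n ≤ γn infinitely often, for some γ ≥ 1. For these n, the price is at least 1+1/(9γ) as soon as n ≥ 25γ. □

## 5 Conclusions and future work

For metric data and the largest diameter criterion, we have established four points: (1) the best 2-3 hierarchy is never better than the best hierarchy; (2) the limiting worst-case ratio 3+2√2 persists for pyramids and for every sublinear overlap, and decreases for every linear overlap; (3) for n ≤ q ≤ n²/25 the price is 1+Θ(n/q); and (4) the exact limit for unions of m hierarchies, 2-3 hierarchies or pyramids is ρ_m. These statements concern the best systems of each kind. They do not exclude that the 2-3 AHC does better than the classical algorithm on particular data, or for another criterion.

Three questions remain open: (1) the exact behaviour of P(n,γn) as a function of γ, with or without closure under intersection; (2) the best exponent in Theorem 3.1 for m ≥ 2, since we have shown that 1/m is optimal only for m = 1; and (3) the best ratio for the weak hierarchies of Bandelt and Dress (1989), which is at most ρ₂ because a union of two hierarchies is a weak hierarchy.
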